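# Rank Collapse in Transformers: Vanishing Gradients without Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

The tokens of a deep Transformer can become identical as they pass through the network, a phenomenon known as rank collapse. Noci et al. (2022) proved that the gradients of the queries and keys then vanish. Their proof, like the shorter one of Lu (2026), differentiates the softmax and applies the chain rule. In this work, we show that neither step is needed. The rows of an attention matrix sum to one, so under rank collapse the loss is a constant function of the query and key matrices. This proves the full theorem for every loss and every value of the weights, without the uniform-attention assumption. Furthermore, we derive the companion theorem on residual scaling from one matrix recursion, and identify a hypothesis missing from its second part.

## 1 Introduction

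A Transformer (Vaswani et al., 2017) mixes the tokens of a sequence through self-attention. Each token receives a weighted average of the *values*, with weights determined by the *queries* and *keys*. Dong et al. (2021) showed that, without residual connections, repeated averaging can drive all tokens to a common vector.

Noci et al. (2022) established what this *rank collapse* means for training. Their main theorem says that the query and key matrices of a collapsed layer receive zero gradient. They prove it by computing the Jacobians of self-attention, taking their expected norms under a uniform-attention assumption, and bounding the backward pass through the remaining layers. The simplest later proof we know is due to Lu (2026), who shows that the softmax Jacobian annihilates the backpropagated gradient.

In this paper, we prove the theorem from the forward pass alone (Section 3.1). An average of identical vectors does not depend on its weights, so the function to be differentiated is constant. This fact about averages is familiar, and Hofmann and Mäder (2026) use it in a one-sentence informal explanation of the result. Our contribution is to show that it suffices for a complete proof, with fewer hypotheses and a stronger conclusion.

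We then turn to the other theorem of Noci et al. (2022), on the correlation between tokens at large depth (Section 3.2). The two parts are independent, and neither relies on an outside result.

## 2 Background

**Transformers.** We use the model of Noci et al. (2022). The input $\mathbf X^0=\mathbf X\in\mathbb R^{n\times d_v}$ has one token $\mathbf X_k$ in each row. For $\ell=0,\dots,L-1$, block $\ell$ computes

$$
\mathbf A^\ell=\operatorname{softmax}\!\Big(\tfrac1{\sqrt{d_k}}\,\mathbf X^\ell\mathbf W^{Q,\ell}\big(\mathbf X^\ell\mathbf W^{K,\ell}\big)^\top\Big),
\qquad
\mathbf S^\ell=\mathbf A^\ell\mathbf X^\ell\mathbf W^{V,\ell},
\tag{1}
$$

$$
\mathbf Z^\ell=\mathbf X^\ell+\alpha_1\mathbf S^\ell,
\qquad
\mathbf X^{\ell+1}=\mathbf Z^\ell+\alpha_2\,\sigma\big(\mathbf Z^\ell\mathbf W^{F_1,\ell}\big)\mathbf W^{F_2,\ell}.
\tag{2}
$$

Each block has its own weights. The query and key matrices are $d_v\times d_k$, and the others are $d_v\times d_v$. The activation $\sigma$ acts entrywise, and the loss $\mathcal L$ is a real function of $\mathbf X^L$. The softmax normalizes each row to sum to one. Writing $\mathbf 1_n$ for the all-ones vector, we therefore have

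$$
\mathbf A^\ell\mathbf 1_n=\mathbf 1_n\qquad\text{for all }\mathbf W^{Q,\ell},\mathbf W^{K,\ell}.
\tag{3}
$$

**Rank Collapse.** Layer $\ell$ is *collapsed* if its tokens are all equal, that is, if $\mathbf X^\ell=\mathbf 1_n\boldsymbol x^\top$ for some $\boldsymbol x\in\mathbb R^{d_v}$.

**Signal Propagation at Initialization.** In Section 3.2 only, the input is fixed, $n\ge2$, and all entries of the value and feed-forward matrices are independent with mean zero and variance $1/d_v$. The correlation between two tokens, and its average over pairs, are

$$
\rho^\ell_{kk'}=\frac{\mathbb E\langle\mathbf X^\ell_k,\mathbf X^\ell_{k'}\rangle}{\sqrt{\mathbb E\|\mathbf X^\ell_k\|^2\;\mathbb E\|\mathbf X^\ell_{k'}\|^2}},
\qquad
\rho^\ell=\frac1{n(n-1)}\sum_{k\ne k'}\rho^\ell_{kk'}.
$$

We also write $C(\mathbf X)=\sum_{k,k'}\langle\mathbf X_k,\mathbf X_{k'}\rangle=\|\sum_k\mathbf X_k\|^2$.

## 3 Theoretical Results

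### 3.1 The Loss Is Constant in the Queries and Keys under Rank Collapse

The last sentence of the following statement contains the main theorem of Noci et al. (2022, Section 3.1).

> **Theorem 3.1** (Vanishing gradients under rank collapse). *Fix any input, weights, activation and loss, and suppose that $\mathbf X^\ell=\mathbf 1_n\boldsymbol x^\top$. With the other weights held fixed, $\mathcal L$ is a constant function of $(\mathbf W^{Q,\ell},\mathbf W^{K,\ell})$, so its gradients in these matrices exist and are zero. In particular, if the weights are random and layer $\ell$ is almost surely collapsed, then*
> $$
> \mathbb E\left\|\frac{\partial\mathcal L}{\partial\mathbf W^{Q,\ell}}\right\|_F^2=\mathbb E\left\|\frac{\partial\mathcal L}{\partial\mathbf W^{K,\ell}}\right\|_F^2=0.
> $$

*Proof.* Vary $\mathbf W^{Q,\ell}$ and $\mathbf W^{K,\ell}$ arbitrarily. The matrix $\mathbf X^\ell$ is computed before block $\ell$, so it does not change. By (3), neither does

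$$
\mathbf S^\ell=(\mathbf A^\ell\mathbf 1_n)\,\boldsymbol x^\top\mathbf W^{V,\ell}=\mathbf 1_n\boldsymbol x^\top\mathbf W^{V,\ell}.
$$

The two matrices enter the network only through $\mathbf S^\ell$. Hence $\mathcal L$ is constant in them, and both gradients are zero. This holds for every draw of the weights at which layer $\ell$ is collapsed, so the expectations vanish. ∎

**Comparison with Earlier Proofs.** The table lists the ingredients of each argument.

| Ingredient | Noci et al. (2022) | Lu (2026) | Here |
|---|:-:|:-:|:-:|
| Uniform-attention assumption | yes | no | no |
| Kronecker-product calculus | yes | no | no |
| Moment bounds for the later layers | yes | no | no |
| Jacobian of the softmax | yes | yes | no |
| Chain rule | yes | yes | no |
| Differentiability of the loss in $\mathbf S^\ell$ | yes | yes | no |

Lu's argument is already short. It computes the gradient of the loss in a row of $\mathbf A^\ell$, finds a multiple of $\mathbf 1_n$, and uses that $\mathbf 1_n$ lies in the null space of the softmax Jacobian. This null-space identity is the derivative of (3). By using (3) itself, we remove the differentiation and obtain a conclusion about changes of any size in the queries and keys.

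**Scope of the Argument.** The only property of the softmax that we used is (3). The same proof therefore allows causal masks and any temperature, and it applies to each head of a multi-head layer. It also works under Lu's weaker hypothesis that the values coincide, $\mathbf X^\ell\mathbf W^{V,\ell}=\mathbf 1_n\boldsymbol v^\top$, since then $\mathbf S^\ell=\mathbf 1_n\boldsymbol v^\top$.

Rank one alone would not be enough. For $n=2$, $d_v=d_k=1$ and $\mathbf X^\ell=(1,-1)^\top$, the first entry of $\mathbf S^\ell$ is $w^V\tanh(w^Qw^K)$.

**The Role of Uniform Attention.** Noci et al. evaluate their Jacobians at uniform attention. Under collapse, this gives exactly the gradient in Theorem 3.1. Indeed, if $\mathbf X^\ell$ has equal rows, then so do $\mathbf S^\ell$, $\mathbf Z^\ell$ and $\mathbf X^{\ell+1}$, so all later layers are collapsed. In a collapsed layer all the logits in (1) are equal, so attention is uniform in every block from $\ell$ on. The earlier blocks only supply $\mathbf X^\ell$, and the proof holds whether or not their attention is replaced by the uniform one.

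### 3.2 Forward Signal Propagation from a Single Recursion

The second theorem of Noci et al. (2022) describes how the tokens align with depth. We work in its original setting.

**Assumption 3.1** (Uniform attention and linear activation). In every block, $\mathbf A^\ell$ is replaced by $\mathbf J=\frac1n\mathbf 1_n\mathbf 1_n^\top$, and $\sigma$ is the identity.

The original proof tracks the sum of the inner products and the Frobenius norm separately, then combines them by a symmetry argument. Tracking the whole Gram matrix, as in He et al. (2023), covers all three steps at once.

> **Lemma 3.1** (Propagation of the Gram matrix). *Let $t_\ell=(1+\alpha_1^2)^\ell$. Under Assumption 3.1,*
> $$
> \mathbb E\big[\mathbf X^\ell(\mathbf X^\ell)^\top\big]=(1+\alpha_2^2)^\ell\Big(\mathbf X\mathbf X^\top+(t_\ell-1)\frac{C(\mathbf X)}{n^2}\,\mathbf 1_n\mathbf 1_n^\top\Big).
> $$

In words, attention adds the same amount to every expected inner product, and the feed-forward layers multiply them all by the same factor. Normalizing gives the correlations.

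> **Theorem 3.2** (Correlations and residual scaling). *Suppose that Assumption 3.1 holds and that the input tokens have a common nonzero norm. Then*
> $$
> \rho^L=\frac{n\,t_L\,C(\mathbf X)}{(n-1)\big[(t_L-1)C(\mathbf X)+n\|\mathbf X\|_F^2\big]}-\frac1{n-1}.
> \tag{4}
> $$
> *(i) If $\alpha_i^2=\tilde\alpha_i/L$ for fixed $\tilde\alpha_1,\tilde\alpha_2\ge0$, then $\lim_{L\to\infty}\rho^L$ is given by (4) with $e^{\tilde\alpha_1}$ in place of $t_L$.*
>
> *(ii) If $\alpha_1\ne0$ is fixed and $C(\mathbf X)>0$, then $\lim_{L\to\infty}\rho^L=1$.*

Both results are proved in Appendix A. The condition $C(\mathbf X)>0$ in (ii) is absent from the original statement, but it is necessary. If the input tokens sum to zero, as $\boldsymbol x$ and $-\boldsymbol x$ do, then (4) gives $\rho^L=-1/(n-1)$ at every depth.

## 4 Related Work

Rank collapse in attention networks was identified by Dong et al. (2021), whose analysis already uses the identity (3). The vanishing of the gradients in Theorem 3.1 and the two limits in Theorem 3.2 are due to Noci et al. (2022).

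The closest proof to ours is that of Lu (2026, Lemma 1), which already avoids uniform attention and random weights. Proposition 1 of the same paper records that row-stochastic attention fixes a matrix with equal rows, although the gradient statement is derived there through the softmax Jacobian. The closest statement of the idea is in Hofmann and Mäder (2026). They observe vanishing query and key gradients in trained networks, and remark that redirecting attention has no effect when the tokens look alike. Theorem 3.1 is a precise form of that remark. In a related direction, Wang et al. (2026) show that all parameter gradients of the collapsed layers vanish if, in addition, the output matches the label frequencies under the cross-entropy loss.

Finally, recursions for token covariances are a standard tool in the study of signal propagation in Transformers (He et al., 2023; Noci et al., 2023; Alekseev, 2026). We claim no novelty for that technique.

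## 5 Conclusions and Future Work

We showed that the queries and keys of a collapsed layer receive no gradient because the loss does not depend on them. The proof uses only that attention weights sum to one. We also recovered the residual-scaling theorem from a closed form for the Gram matrix.

Our first argument concerns exact collapse, as does the theorem it proves. It does not give the size of the gradients away from collapse, for which the Jacobian formulas of Noci et al. (2022) remain useful. It would be interesting to see whether such estimates also follow from equally short forward arguments.

## Appendix A: Proof of Theorems

Theorem 3.1 was proved in full in the main text. Here we prove the results of Section 3.2.

### A.1 Forward Pass: Proof of Lemma 3.1

Let $\mathbf U,\mathbf V$ be random $n\times d_v$ matrices with finite second moments. Let $\mathbf W$ be a $d_v\times d_v$ matrix independent of $(\mathbf U,\mathbf V)$, with $\mathbb E\mathbf W=\mathbf 0$ and $\mathbb E[\mathbf W\mathbf W^\top]=\mathbf I$. Expanding and averaging over $\mathbf W$ first gives

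$$
\mathbb E\big[(\mathbf U+\mathbf V\mathbf W)(\mathbf U+\mathbf V\mathbf W)^\top\big]=\mathbb E[\mathbf U\mathbf U^\top]+\mathbb E[\mathbf V\mathbf V^\top].
\tag{5}
$$

Under Assumption 3.1, block $\ell$ reads

$$
\mathbf Z^\ell=\mathbf X^\ell+(\alpha_1\mathbf J\mathbf X^\ell)\,\mathbf W^{V,\ell},
\qquad
\mathbf X^{\ell+1}=\mathbf Z^\ell+(\alpha_2\mathbf Z^\ell)\,\mathbf W^{F_1,\ell}\mathbf W^{F_2,\ell}.
$$

Each of the three weight matrices satisfies the two moment conditions, and by independence so does the product $\mathbf W^{F_1,\ell}\mathbf W^{F_2,\ell}$. Moreover, $\mathbf W^{V,\ell}$ is independent of $\mathbf X^\ell$, and the product is independent of $\mathbf Z^\ell$. Set $\mathbf G^\ell=\mathbb E[\mathbf X^\ell(\mathbf X^\ell)^\top]$. Two applications of (5) give

$$
\mathbf G^{\ell+1}=(1+\alpha_2^2)\big(\mathbf G^\ell+\alpha_1^2\,\mathbf J\mathbf G^\ell\mathbf J\big).
$$

Now let $\mathbf H^\ell=\mathbf G^0+(t_\ell-1)\mathbf J\mathbf G^0\mathbf J$. Since $\mathbf J^2=\mathbf J$, we have $\mathbf J\mathbf H^\ell\mathbf J=t_\ell\,\mathbf J\mathbf G^0\mathbf J$, and hence

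$$
\mathbf H^\ell+\alpha_1^2\,\mathbf J\mathbf H^\ell\mathbf J=\mathbf H^{\ell+1}.
$$

As $\mathbf H^0=\mathbf G^0$, induction yields $\mathbf G^\ell=(1+\alpha_2^2)^\ell\,\mathbf H^\ell$. The lemma follows from $\mathbf G^0=\mathbf X\mathbf X^\top$ and $\mathbf J\mathbf G^0\mathbf J=n^{-2}C(\mathbf X)\,\mathbf 1_n\mathbf 1_n^\top$. ∎

### A.2 Correlations at Large Depth: Proof of Theorem 3.2

The factor $(1+\alpha_2^2)^L$ cancels in the correlations, so we may compute them from $\mathbf H^L$. Its entries sum to $t_L\,C(\mathbf X)$, and each diagonal entry equals

$$
\frac{\|\mathbf X\|_F^2}{n}+(t_L-1)\frac{C(\mathbf X)}{n^2}>0.
$$

Dividing the sum by this common diagonal entry, we obtain

$$
n+n(n-1)\rho^L=\sum_{k,k'}\rho^L_{kk'}=\frac{n^2\,t_L\,C(\mathbf X)}{(t_L-1)C(\mathbf X)+n\|\mathbf X\|_F^2},
$$

which is (4). In case (i), $t_L=(1+\tilde\alpha_1/L)^L\to e^{\tilde\alpha_1}$. In case (ii), $t_L\to\infty$ and $C(\mathbf X)>0$, so $\rho^L\to\frac n{n-1}-\frac1{n-1}=1$. ∎
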